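# Near-Optimal Regret for the On-line SONET Ring Loading Problem with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the loading of a SONET ring with $n$ nodes when a known number $m$ of demands, with weights in $[0,1]$, arrive one at a time and cannot be rerouted. The regret is the final load minus the optimal load in hindsight. For independent demands with a common distribution we define an explicit quantity $\eta$, computed from four edges at a time. A deterministic algorithm which does not know the distribution has expected regret $O((1+\eta)\log^2(nm))$, and the same bound holds for any list of demands presented in random order. If the distribution is far from bipartite, every algorithm has expected regret $\Omega(\eta)-O(1)$ for some pre-routed traffic and some horizon of at most $m$ demands. For uniformly random demands with weights bounded away from zero, on an initially empty ring with $n$ even and $m^{1/3}\le n\le m^{O(1)}$, the best expected regret lies between $\Omega(m^{1/3})$ and $O(m^{1/3}\log^{2/3}m)$.

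**Keywords:** Communications. Ring loading. On-line algorithms: regret. Probabilistic analysis.

## 1 Introduction

The capacity of a bi-directional SONET ring is dictated by its most loaded link. The Ring Loading Problem, introduced by Cosares and Saniee [1], asks to send each demand clockwise or counter-clockwise so as to minimize this load. Much is known when all the demands are given in advance. Dell'Amico, Labbé and Maffioli [2] proved that the value of the continuous relaxation is determined by two edges, even in the presence of pre-routed traffic, and built an exact algorithm on this fact. A fractional routing can be rounded at an additive cost of $3/2$ times the largest weight [3], a constant since lowered to $5/4$ [4, 5, 6].

In an operating ring, requests are served as they come. The one-pass greedy rule tested in [2] works in this way, and on random instances its average error is between 17% and 27%. Algorithm CSONET of [2] also treats one demand at a time and is optimal for the relaxation, but it uses sums over all the future demands. We ask how much must really be lost by not knowing the future.

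Against an adversary a constant factor is lost; Havill and Hutson [7] give the tight ratio $2-2/n$ for splittable flows on bidirectional rings. For random arrivals, general load balancing algorithms [8, 9] have regret of the order of the square root of the optimal load, up to logarithmic factors. On the instances of [2] this is $\sqrt m$, and we know of no better bound for large rings. Constant or logarithmic regret is known for several on-line allocation problems [10, 11, 12, 13], but with constants that depend on the dimension and on the distribution. Besbes, Kanoria and Kumar [14] found intermediate polynomial rates in the multisecretary problem.

We show that, while two edges determine the fractional optimum, four edges determine the regret up to logarithmic factors. This holds for every distribution that is far from bipartite, in the worst case over the pre-routed traffic and the horizon. The relevant quantity is defined in Section 2. In Section 3 we give an algorithm which attains it without knowing the distribution, and in Section 4 the matching lower bound. In Section 5 we prove that the exponent for the random instances of [2], on large even rings with no pre-routed traffic, is $1/3$.

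Some of our tools are borrowed. Following the hindsight optimum along the run is the compensated coupling of Vera and Banerjee [10]. Exponential prices for on-line routing go back to Aspnes et al. [15], and phases of geometric length appear in [11, 16]. The exponent $1/3$ has the same origin as in the cube root asymptotics of Kim and Pollard [17]. The ingredients specific to this paper are a separation lemma for cuts of a ring (Lemma 3.1) and the pricing of cuts against a Lipschitz envelope.

## 2 Formulation and a measure of difficulty

The ring has $n\ge3$ nodes, and each edge $r$ carries a pre-routed traffic $t_r\ge0$. Demand $i$ has two distinct end nodes and a weight $w_i\in[0,1]$; weight zero represents a period with no request. The demand must be routed entirely on one of the two paths $\Pi_i^+,\Pi_i^-$ between its end nodes.

An on-line algorithm knows the ring, $t$ and $m$, and routes demand $i$ before seeing demand $i+1$. We write $z$ for its final maximum load and $z^*$ for the optimal load of the same demands. The *regret* is $z-z^*\ge0$.

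We consider two arrival models. In the *independent model* the demands are drawn independently from a distribution $\mu$. In the *random-order model* they are a uniformly random permutation of an arbitrary list, and $\mu$ is the empirical distribution of the list. Throughout, $\Lambda=8\ln(2nm)$.

A *cut* is an ordered pair of edges $c=(r,s)$, possibly equal. Let $\chi_i(r,s)=1$ if $r$ and $s$ lie on different paths of demand $i$, in which case the demand *crosses* the cut, and $\chi_i(r,s)=0$ otherwise. Put

$$G(r,s)=\tfrac12\Big(t_r+t_s+\sum_{i\le m}w_i\chi_i(r,s)\Big),\qquad L=\max_c G(c).$$

By [2, Theorem 3.1], $L$ is the value of the continuous relaxation. By [3], a fractional routing can be made unsplittable while increasing each load by at most $3/2$. Hence

$$L\le z^*\le L+\tfrac32. \tag{1}$$

A path *contains* a cut if it contains both its edges. After $j$ demands have been routed, let $\ell_j(r)$ be the load of edge $r$. Let the *waste* $W_j(c)$ be the total weight routed so far on paths containing $c$. Then

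$$\ell_j(r)+\ell_j(s)=t_r+t_s+\sum_{i\le j}w_i\chi_i(r,s)+2W_j(r,s). \tag{2}$$

It follows that the quantities $V_j=\max_c\,(G(c)+W_j(c))$ increase from $V_0=L$ to $V_m=z$.

A *quadruple* is a partition of the nodes into four arcs $I,A,J,B$, in clockwise order, with $I$ and $J$ nonempty. Let $e_1,e_2$ be the edges entering and leaving $I$, and $e_3,e_4$ those entering and leaving $J$. Thus $e_2=e_3$ if $A$ is empty, and $e_4=e_1$ if $B$ is empty. For a function $F$ on cuts we write $F_{12}=F(e_1,e_2)$, and so on.

A demand *separates* two cuts if one of its paths contains the first and the other path contains the second. Such a demand creates waste on one of the two cuts, however it is routed. Two cuts that can be separated are, up to the order of their edges, the cuts $(e_2,e_3)$ and $(e_1,e_4)$ of a quadruple. The demands separating them are exactly those between $I$ and $J$.

Let $1_{IJ}$ and $1_{AB}$ indicate the demands between $I$ and $J$ and between $A$ and $B$. Checking the possible locations of the end nodes gives

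$$\begin{aligned}\chi_{13}+\chi_{24}-\chi_{23}-\chi_{14}&=2\cdot 1_{IJ},\\ \chi_{12}+\chi_{34}-\chi_{23}-\chi_{14}&=2\,(1_{IJ}-1_{AB}).\end{aligned} \tag{3}$$

With expectations taken over one demand drawn from $\mu$, define

$$v(r,s)=\mathbb E[w^2\chi(r,s)],\qquad p=\mathbb E[w1_{IJ}],\qquad q=\mathbb E[w1_{AB}].$$

For a real $k>0$, the quadruple is *$k$-undecided* if

$$kp\le1+\sqrt{k\min(v_{12},v_{34})},\qquad k(p-q)\le1+\sqrt{k\min(v_{13},v_{24})}. \tag{4}$$

Informally, the fluctuations of $k$ demands are then large enough to make either $(e_2,e_3)$ or $(e_1,e_4)$ the bottleneck. Condition (4) remains true when $k$ is decreased. Our measure of difficulty is the nondecreasing function

$$\eta(x)=\max\{kp:\ 0<k\le x,\ \text{the quadruple is $k$-undecided}\},$$

where the maximum is over $k$ and over all quadruples.

**Proposition 2.1** *We always have $\eta(x)\le1+\sqrt x$, and $\eta$ is bounded for a fixed ring and a fixed $\mu$. Moreover:*

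*(i) if all demands have a common end node (a hub), then $\eta(x)<3$;*

*(ii) if the weight is independent of the end nodes, and these are either uniformly random and distinct, or drawn independently from any distribution $\rho$ on the nodes (the gravity model, equal nodes meaning no request), then $\eta(x)\le\max(2,(32x)^{1/3})$.*

**Proof.** Let $y=kp>0$ satisfy (4). Since $v\le1$, we have $y\le1+\sqrt k=1+\sqrt{y/p}$. This gives the first two claims, as there are finitely many quadruples.

In case (i) we may assume that the hub is in $J$. Then $v_{12}\le p$, so $y\le1+\sqrt y$ and $y<3$.

In case (ii) let $\bar w$ be the mean weight, and take $\rho$ uniform in the first alternative. Then $p\ge2\bar w\rho(I)\rho(J)$, $v_{12}\le2\bar w\rho(I)$ and $v_{34}\le2\bar w\rho(J)$. Thus $v_{12}v_{34}\le2p$ and $y\le1+(2ky)^{1/4}$. If $y\ge2$ this gives $y^3\le32k$. □

## 3 An on-line algorithm

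The algorithm maintains a probability measure on the cuts that may become bottlenecks, and routes each demand on the path containing less of this measure. The following lemma bounds the cost of this rule by looking at only two cuts at a time. For a measure $\pi$ on cuts, $\pi(\Pi)$ is the mass of the cuts contained in path $\Pi$.

**Lemma 3.1** *Let $\pi$ be a measure of total mass at most one on a set $\mathcal C$ of cuts. For a demand drawn from any distribution,*

$$\mathbb E\big[w\min(\pi(\Pi^+),\pi(\Pi^-))\big]\le\tfrac32\max_{c,c'\in\mathcal C}\mathbb E\big[w\cdot1\{\text{the demand separates }c,c'\}\big].$$

**Proof.** By scaling and continuity we may assume that $\pi$ is uniform on a multiset of $M$ cuts. Represent each cut by two points, one inside each of its edges, with all $2M$ points distinct. Number the points cyclically. Let $S_i$ be the set of cuts with both points in the half $\{i+1,\dots,i+M\}$, indices being taken modulo $2M$. A cut in neither $S_i$ nor $S_{i+M}$ has one point in each of these two halves, so $|S_i|=|S_{i+M}|$.

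For $i=0,\dots,M-1$ we maintain a perfect matching between $S_i$ and $S_{i+M}$. The first matching has at most $M/2$ pairs. When $i$ increases by one, two points change halves. If they belong to the same cut, nothing changes. Otherwise each of their two cuts enters or leaves $S_i\cup S_{i+M}$. After deleting the pairs that have lost a member, at most two cuts are unmatched, and at most one new pair restores the matching. The list of all pairs ever used therefore has at most $3M/2$ entries.

One of the paths of any demand, say $\Pi^+$, contains at most $M$ points. These lie in some half, and all the points of the opposite half lie on $\Pi^-$. In the matching of these two halves, every cut contained in $\Pi^+$ is paired with a cut contained in $\Pi^-$. Hence the demand separates at least $M\pi(\Pi^+)$ pairs of the list. Multiply by $w/M$ and take expectations. □

The algorithm works in phases. Consider a phase which starts after $a$ demands have been routed, and let $k=\min(a,m-a)$. For $u\ge0$ put

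$$\delta(u)=\sqrt{\Lambda u/k}+\Lambda/k.$$

From the demands already seen we compute the estimates

$$\hat G(r,s)=\tfrac12\Big(t_r+t_s+\frac ma\sum_{i\le a}w_i\chi_i(r,s)\Big),\qquad \hat v(r,s)=\frac1a\sum_{i\le a}w_i^2\chi_i(r,s).$$

Let $\kappa(r,r)=0$, and $\kappa(r,r')=8(m-a)\,\delta(\hat v(r,r'))$ for $r\ne r'$. Each $\chi_i$ satisfies the triangle inequality, so $\kappa$ is a metric on the edges. Finally define the envelope

$$U(r,s)=\max_{r',s'}\big[\hat G(r',s')+W_a(r',s')-\kappa(r,r')-\kappa(s,s')\big].$$

The function $U$ is symmetric and satisfies

$$U\ge\hat G+W_a,\qquad |U(r,s)-U(r',s)|\le\kappa(r,r'). \tag{5}$$

The difference $U-\hat G-W_a$ is an amount of waste that a cut can safely receive. During the phase we price the *excess* $X_j=\hat G+W_j-U$.

**Algorithm OSONET**

```
begin
  a := 0;
  while a < m do
    k := min(a, m − a);
    if k ≤ 1 then
      route demand a + 1 clockwise;  a := a + 1
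    else
      compute Ĝ, κ and U;
      for j := a to a + ⌊k/2⌋ − 1 do
        let π_j(c) be proportional to exp(X_j(c)), with total mass 1;
        route demand j + 1 on a path Π with the smaller π_j(Π)
      endfor;
      a := a + ⌊k/2⌋
    endif
  endwhile
end.
```

**Theorem 3.2** *In both the independent and the random-order model, for every $\mu$ and every pre-routed traffic, OSONET satisfies*

$$z-L=O\Big(\Lambda\sum_{i=0}^{\lceil\log_2m\rceil}\big(1+\eta(2^{-i}m/\Lambda)\big)\Big)=O\big(\Lambda^2(1+\eta(m))\big)$$

*with probability at least $1-1/m$, and also in expectation. The constants are absolute.*

**Proof.** We first fix a good event. Consider the following functions of a demand: $w(\chi(r,s)-\chi(r',s))$ and $w^2\chi(r,s)$ for all edges, and $w1_{IJ}$ and $w(1_{IJ}-1_{AB})$ for all quadruples. There are at most $4n^4$ of them, all bounded by one in absolute value. The *good event* is that, for each such $f$ and each set $T$ of consecutive indices,

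$$\Big|\sum_{i\in T}f_i-|T|\,\mathbb Ef\Big|\le2\sqrt{|T|\Lambda\,\mathbb Ef^2}+2\Lambda. \tag{6}$$

By Bernstein's inequality each instance of (6) fails with probability at most $2e^{-\Lambda}$. The same holds for sampling without replacement, whose exponential moments are no larger [18, Theorem 4]. So the good event fails with probability at most $1/(2m)$.

Fix a phase. On the good event, the average of $f$ over at least $k$ consecutive demands is within $2\delta(\mathbb Ef^2)$ of $\mathbb Ef$. In particular $|\hat v-v|\le2\delta(v)$ on every cut. With $\theta=\sqrt{\Lambda/k}$, this gives $\sqrt{\hat v}\le\sqrt v+2\theta$ and $\sqrt v\le\sqrt{\hat v}+3\theta$. Since $\delta(u)=\theta(\sqrt u+\theta)$, we obtain for $r\neq r'$

$$2(m-a)\,\delta(v(r,r'))\le\kappa(r,r')\le24(m-a)\,\delta(v(r,r')). \tag{7}$$

*Step 1: on the good event, the excess bounds the loss.* The difference $G-\hat G$ equals $(m-a)/2$ times the difference between the averages of $w\chi$ over the last $m-a$ demands and over the first $a$ demands. Moreover $|\chi(r,s)-\chi(r',s)|=\chi(r,r')$. Hence replacing $r$ by $r'$ changes $G-\hat G$ by at most $2(m-a)\delta(v(r,r'))\le\kappa(r,r')$, and likewise for the second edge.

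Given a cut $c$, let $c'$ attain the maximum defining $U(c)$. Then

$$G(c)+W_j(c)=X_j(c)+U(c)+(G-\hat G)(c)\le X_j(c)+G(c')+W_a(c').$$

Therefore, throughout the phase and at its end,

$$V_j\le V_a+\max_cX_j(c). \tag{8}$$

*Step 2: on the good event, few demands separate two cuts of high excess.* Call a cut *critical* at time $j$ if $X_j(c)\ge\max X_j-\Lambda$. Consider a quadruple in which both $(e_2,e_3)$ and $(e_1,e_4)$ are critical. Put $Y=\hat G+W_j=X_j+U$ and

$$N(f)=\frac{m-a}{a}\sum_{i\le a}f_i-\sum_{a<i\le j}f_i.$$

By (2), $2Y(r,s)=\ell_j(r)+\ell_j(s)+N(w\chi(r,s))$. The loads cancel in the combinations (3). Criticality and (5) then give

$$N(w1_{IJ})=Y_{13}+Y_{24}-Y_{23}-Y_{14}\le2\Lambda+2\min(\kappa_{12},\kappa_{34}),$$

$$N(w(1_{IJ}-1_{AB}))=Y_{12}+Y_{34}-Y_{23}-Y_{14}\le2\Lambda+2\min(\kappa_{13},\kappa_{24}).$$

For instance, the bound with $\kappa_{12}$ uses $U_{13}-U_{23}\le\kappa_{12}$ and $U_{24}-U_{14}\le\kappa_{12}$. The other three bounds are obtained in the same way.

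By (6), $N(f)\ge(m-j)\mathbb Ef-4(m-a)\delta(\mathbb Ef^2)$. In the first line we have $\mathbb Ef^2\le\min(v_{12},v_{34})$, and in the second $\mathbb Ef^2\le\min(v_{13},v_{24})$. Also $m-j\ge(m-a)/2$ and $\Lambda\le(m-a)\delta(0)$. Using (7) we get

$$p\le108\,\delta(\min(v_{12},v_{34})),\qquad p-q\le108\,\delta(\min(v_{13},v_{24})).$$

These inequalities imply (4) with $k$ replaced by $k'=k/(108^2\Lambda)$. Hence $k'p\le\eta(k')$, and

$$kp\le108^2\Lambda\,\eta(k/\Lambda). \tag{9}$$

*Step 3: the excess stays small.* Let $\Phi_j=\sum_c\exp X_j(c)$, so that $\Phi_a\le n^2$ by (5). Let $\gamma_j$ be the conditional expectation of $w_{j+1}\min(\pi_j(\Pi_{j+1}^+),\pi_j(\Pi_{j+1}^-))$ given the first $j$ demands.

Since $e^w-1\le2w$ on $[0,1]$, the conditional expectation of $\Phi_{j+1}$ is at most $(1+2\gamma_j)\Phi_j$. Thus $\Phi_j\exp(-2\sum_{a\le i<j}\gamma_i)$ is a nonnegative supermartingale; this does not use the good event. By Markov's inequality, with probability at least $1-e^{-\Lambda}$ the excess at the end of the phase satisfies

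$$\max X\le\ln\Phi\le2\Lambda+2\sum_j\gamma_j. \tag{10}$$

We now bound $\gamma_j$ on the good event. The cuts that are not critical have $\pi_j$-mass at most $n^2e^{-\Lambda}\le1/m$. Apply Lemma 3.1 to the restriction of $\pi_j$ to the critical cuts and to the conditional law of the next demand. In the independent model this law is $\mu$. In the random-order model it is uniform on the last $m-j\ge k/2$ demands, and by (6) the mean of $w1_{IJ}$ under it is at most $2p+6\Lambda/k$. In both models (9) gives

$$\gamma_j=O\big(\Lambda(1+\eta(k/\Lambda))/k\big).$$

By (8) and (10), the phase increases $V$ by $O(\Lambda(1+\eta(k/\Lambda)))$.

A phase has length at least $k/3$, so for each $i$ only $O(1)$ phases have $2^{-i-1}m<k\le2^{-i}m$. At most three demands are routed outside the phases, and each increases $V$ by at most one. Summing proves the bound, with total failure probability at most $1/(2m)+me^{-\Lambda}\le1/m$. Since $z-L\le m$ always holds, the bound also holds in expectation. □

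Together with (1) and Proposition 2.1 this gives the following.

**Corollary 3.3** *With any pre-routed traffic, the expected regret of OSONET is $O(\Lambda^2)$ for hub traffic, in both arrival models. In the independent model it is $O(\Lambda^{2/3}m^{1/3}+\Lambda^2)$ for the uniform and gravity traffic of Proposition 2.1(ii).*

### 3.1 Complexity and implementation

We store $W_j$ and the running sums defining $\hat G$ and $\hat v$ in $n\times n$ matrices, updated in $O(n^2)$ time per demand. The envelope is computed by maximizing first over $r'$ and then over $s'$, in $O(n^3)$ time per phase. The total is $O(mn^2+n^3\log m)$ operations on real numbers, square roots and exponentials included. For comparison, the off-line algorithm CSONET of [2] takes $O(mn^2)$.

If edge $r$ is given length $\sum_s\pi_j(r,s)$, the two paths of a demand differ in length by exactly $\pi_j(\Pi^+)-\pi_j(\Pi^-)$. Hence OSONET is a shortest path rule.

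## 4 A matching lower bound

We say that $\mu$ is *far from bipartite* if, for every node set $S$, the probability that a demand has positive weight and exactly one end node in $S$ is at most $3/4$. Uniform and gravity traffic have this property. So does every distribution under which a period is empty with probability at least $1/4$.

In the independent model, let $R(m)$ be the supremum, over all horizons $k\le m$ and all pre-routed traffic, of the least expected regret of an on-line algorithm. Here the algorithm may be randomized and may know $\mu$.

**Theorem 4.1** *There is an absolute constant $C$ such that, for every $\mu$ that is far from bipartite,*

$$\eta(m)/C-C\le R(m)\le C\Lambda^2(1+\eta(m)).$$

**Proof.** The upper bound follows from Theorem 3.2. For the lower bound we may assume that $\eta(m)$ exceeds a large absolute constant. Choose an even integer $k\le m$ and a $k$-undecided quadruple with $y=kp\ge\eta(m)-2$. Below, $o(\cdot)$ refers to $y\to\infty$, uniformly in all other data.

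We use horizon $k$. The demands between $B$ and $I$, between $I$ and $A$, between $A$ and $J$, and between $J$ and $B$ are said to have types $1,2,3,4$, respectively. Let $Z_i$ be the total weight of type $i$, and put

$$Y_i=Z_i-\mathbb EZ_i,\qquad s_i^2=k\,\mathbb E[w^2\,1\{\text{type }i\}].$$

Let $P$ and $Q$ be the total weights between $I$ and $J$ and between $A$ and $B$.

Give edge $e_i$ the pre-routed traffic $4k-\mathbb EZ_i$, and give the other edges none. This is consistent when two of the $e_i$ coincide, since the corresponding types then do not occur. A cut using any other edge has $G\le5k/2<3k\le G_{23}$, so it does not affect $L$. For the remaining cuts, direct computation gives

$$\begin{aligned}
2(G_{23}-G_{13})&=Y_2-Y_1-P, & 2(G_{23}-G_{24})&=Y_3-Y_4-P,\\
2(G_{23}-G_{12})&=Y_3-Y_1-(P-Q), & 2(G_{23}-G_{34})&=Y_2-Y_4-(P-Q),\\
2(G_{23}-G_{14})&=Y_2+Y_3-Y_1-Y_4, & 2(G_{23}-G_{ii})&\ge Y_2+Y_3 .
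\end{aligned} \tag{11}$$

Call $i$ *large* if $s_i\ge y^{1/4}$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|P-y|\le y^{2/3},\qquad Q\ge kq-(y+kq)^{2/3},\qquad |Y_i|\le\sqrt y\ \text{ for all $i$ that are not large}. \tag{12}$$

Assume (12). We have $kv_{12}\le s_1^2+s_2^2+y$, and similarly for $v_{34}$. The first inequality of (4) thus yields

$$P\le\min(s_1+s_2,\,s_3+s_4)+o(y).$$

Likewise $kv_{13}\le s_1^2+s_3^2+y+kq$, and similarly for $v_{24}$. If $kq\le2y$, the second inequality of (4) yields

$$P-Q\le\min(s_1+s_3,\,s_2+s_4)+o(y).$$

If $kq>2y$ this bound holds as well, because then $P-Q<0$.

Let $\mathcal E$ be the event that $Y_i\ge s_i$ for the large $i\in\{2,3\}$ and $Y_i\le-s_i$ for the large $i\in\{1,4\}$. By (11) and the last two bounds, $\mathcal E$ and (12) imply $G_{23}\ge L-o(y)$. Symmetrically, the event $\mathcal E'$ with the opposite signs, together with (12), implies $G_{14}\ge L-o(y)$.

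Now stop the algorithm after $k/2$ demands. By Chebyshev's inequality, with probability at least $1/2$ these demands contribute at least $y/4$ to $P$, and at most $3s_i$ in absolute value to each $Y_i$. Condition on such a history. Every demand between $I$ and $J$ creates waste on $(e_2,e_3)$ or on $(e_1,e_4)$. One of these cuts therefore already has waste at least $y/8$; by symmetry let it be $(e_2,e_3)$.

The contributions of the last $k/2$ demands to the variables $Y_i/s_i$, for large $i$, have covariance matrix $\frac12(\mathrm{Id}-\alpha\alpha^{T})$, where $\alpha_i=\sqrt k\,\mathbb E[w1\{\text{type }i\}]/s_i$. By the Cauchy–Schwarz inequality, $\alpha_i^2\le\Pr(w>0,\ \text{type }i)$. The hypothesis on $\mu$, applied to $S=I\cup J$, gives $|\alpha|^2\le3/4$. So the eigenvalues of the covariance matrix lie in $[1/8,1/2]$.

The normalized summands have size $O(y^{-1/4})$. By the multivariate Berry–Esseen theorem [19], the probability that this vector lies in any given convex set is within $O(y^{-1/4})$ of its Gaussian value. Hence, with probability $\Omega(1)$, all its coordinates have absolute value at least $4$ and the signs prescribed by $\mathcal E$. In that case $\mathcal E$ occurs.

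Altogether, with probability $\Omega(1)-o(1)$, some cut has $G\ge L-o(y)$ and waste at least $y/8$. By (1) the regret is then at least $y/8-o(y)$. Since the regret is never negative, its expectation is $\Omega(y)$. □

The square root is therefore unavoidable for some distributions. Take three nodes, forming the arcs $I,J,B$, and unit weights. Let the pairs $\{I,B\}$ and $\{J,B\}$ be requested with probability $1/4$ each and the pair $\{I,J\}$ with probability $1/(2\sqrt m)$, the other periods being empty. Then $\eta(m)\ge\sqrt m/2$.

## 5 Uniformly random instances

We now consider the instances generated in [1, 2]. There is no pre-routed traffic, and the end nodes are uniformly random and distinct. The weights are independent of the end nodes and of each other, with a common law on $[w_0,1]$ and mean $\bar w$, where $w_0>0$. After scaling, the main experiments of [2] have $w_0=1/20$.

One version of the greedy rule always avoids a currently most loaded edge. The path avoiding a given edge has expected length $(n+1)/3$, so this rule has $\mathbb Ez\ge m\bar w(n+1)/(3n)$. By (1) and (6), $\mathbb Ez^*\le m\bar wn/(4(n-1))+O(\sqrt{m\Lambda}+\Lambda)$. The regret of this rule is thus linear in $m$, which is consistent with the errors reported in [2].

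Corollary 3.3 replaces this linear loss by roughly $m^{1/3}$. Theorem 4.1 does not show that this is optimal here, since its proof chooses the pre-routed traffic. We need a separate argument, based on a variant of the classical cycle lemma.

**Lemma 5.1** *Among $M$ real numbers, let at least $\varepsilon M$ be greater than $1$ and at least $\varepsilon M$ be less than $-1$. Put them in random order, with partial sums $S_0=0,S_1,\dots,S_M$. There is a constant $C$, depending only on $\varepsilon$, such that for every integer $1\le h\le\varepsilon M/8$,*

$$\Pr\big(\max_iS_i\le\min(0,S_M)+h\big)\le C^h/M.$$

**Proof.** Except with probability $O(1/M)$, the first half of the sequence has at least $\varepsilon M/4$ terms above $1$, and the second half has at least $\varepsilon M/4$ terms below $-1$. Choose $h$ random places in the first half and move their terms to the end. Choose $h$ random places in the second half and move their terms to the front. The new order is again uniformly random.

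For a non-exceptional order, with probability at least $(\varepsilon/8)^{2h}$ all the terms moved to the end exceed $1$ and all those moved to the front are below $-1$. Each new partial sum $S_i'$ with $h\le i\le M-h$ is then smaller than some old partial sum by more than $h$. If the old order satisfied the event of the lemma, it follows that

$$S'_i<\min(0,S_M)\qquad\text{for } h\le i\le M-h. \tag{13}$$

Two cyclic shifts of one sequence, at an offset between $h$ and $M-h$, cannot both satisfy (13). Adding the two inequalities would give $S_M<2\min(0,S_M)$, which is impossible. Hence (13) has probability at most $2h/M$, and the lemma follows. □

**Theorem 5.2** *For the instances above, with $n$ even, $n\ge m^{1/3}$ and $m$ sufficiently large, every on-line algorithm has expected regret $\Omega(m^{1/3})$. The constants depend only on $w_0$.*

**Proof.** Put $\sigma=m^{1/3}$. Let $D(c)=2G(c)$ be the total weight crossing $c$, and $D^*=\max_cD(c)$. By (1) it suffices to show that, with probability $\Omega(1)$, a cut attaining $D^*$ has waste $\Omega(\sigma)$ after the first $\lfloor m/2\rfloor$ demands.

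A *position* is a pair of opposite nodes. Divide the $n/2$ positions into $N=\Theta(\sigma)$ *blocks* of $b=\lceil n/(2\sigma)\rceil$ consecutive positions, except that one *irregular* block may have up to $2b$. Note that $b/n=\Theta(1/\sigma)$. A cut is *diametral* if its edges are opposite, and $c_j$ denotes the diametral cut at the start of block $j$. The *increment* of block $j$ is $\xi_j=D(c_{j+1})-D(c_j)$. The increments add up to zero.

As a diametral cut makes half a turn, a demand with end nodes at distinct positions contributes $+w$ at one of them and $-w$ at the other. Replacing one end node by its opposite reverses these signs. So the ordered pair of positions is uniformly distributed. A demand between opposite nodes contributes nothing.

*Step 1: the increments.* For suitable constants $\varepsilon,C>0$, the following event $\mathcal T$ has probability at least $0.9$: at least $\varepsilon N$ increments exceed $\varepsilon\sigma$, at least $\varepsilon N$ are below $-\varepsilon\sigma$, and the irregular one is at most $C\sigma$ in absolute value.

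Indeed, each $\xi_j$ is a sum of independent symmetric bounded variables, with total variance $\Theta(\sigma^2)$. By the central limit theorem and Markov's inequality, with probability at least $0.9$ we have $\sum|\xi_j|=\Omega(N\sigma)$, $\sum\xi_j^2=O(N\sigma^2)$, and the bound on the irregular increment. The positive and the negative increments have the same absolute sum. The Cauchy–Schwarz inequality, applied to each sign, then gives the claim.

*Step 2: windows.* For $K$ a power of two with $K\le8N$, the *window* $(j,K)$ consists of the blocks within distance $K$ of block $j$. Unless it is the whole ring, it forms two opposite arcs of nodes. We call the two remaining arcs its *sides*.

The *record* of the window lists each demand with an end node in it. It gives the index and weight of the demand, its end nodes in the window, and the side containing its other end node, if there is one. The record determines $D(c)-D(c')$ for any two cuts having one edge on each arc of the window, boundary edges included.

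Given the record, the increments of the regular blocks outside the window are exchangeable. In fact, a demand with exactly one end node outside contributes there with a sign fixed by the record, at a uniform position. A demand with both end nodes outside contributes at a uniform ordered pair of outside positions, or not at all.

Consider pairs of disjoint arcs in which the first lies in the window and the second lies in the window or is a side. Call the window *rough* if, for some such pair and one of the two halves of the demand sequence, the number or the total weight of the demands between the two arcs differs from its mean by more than $K^{3/2}\sigma$. Roughness is determined by the record, and

$$\Pr\big((j,K)\text{ is rough}\big)=O\big(e^{-\Omega(K^2)}\big). \tag{14}$$

To see this, note that the number of demands in either half that touch the window has mean $\Theta(K\sigma^2)$. By Bernstein's inequality it is within $K^{3/2}\sigma/2$ of its mean, except with the probability in (14). Given this number, we apply Kiefer's inequality [20] to the triples formed by the two end nodes and the weight. It states that the empirical distribution function of $M$ independent identically distributed points of $\mathbb R^3$ is uniformly within $x/\sqrt M$ of the true one, except with probability $O(e^{-x^2})$. Each of our counts is a combination of $O(1)$ values of this function, and each total weight is an integral of such combinations over the weight threshold. This proves (14).

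In particular, with probability $1-o(1)$ no window with $K\ge\ln m$ is rough.

*Step 3: a maximum cut usually lies in a window that is not rough.* Suppose that a cut $c^*$ attaining $D^*$ has an edge entering a node of block $j$, and that no window $(j,K')$ with $K'>K$ is rough. Let $c^*$ divide the nodes into arcs of sizes $n/2\pm xb$, with $x\ge0$ real. The mean crossing weight of a cut with these sizes is smaller than that of a diametral cut by $\Theta(x^2\sigma)$. Using a window that is not rough and has $K'=O(K+x)$, we get

$$D^*-D(c_j)\le O\big((K+x)^{3/2}\sigma\big)-\Omega(x^2\sigma)\le O(K^{3/2}\sigma). \tag{15}$$

Suppose in addition that $K<\ln m$, that $(j,K)$ is rough, and that $\mathcal T$ holds. Since $(j,2K)$ is not rough, both diametral cuts bounding $(j,K)$ have crossing weight at least $D^*-O(K^{3/2}\sigma)$. Hence the partial sums of the $M$ regular increments outside the window satisfy

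$$\max_i S_i\le\min(0,S_M)+O(K^{3/2}\sigma).$$

Here omitting the irregular increment costs only $O(\sigma)$.

Condition on the record, on the irregular increment, and on the multiset of the other outside increments. These data determine both $\mathcal T$ and the roughness of $(j,K)$, and they leave the order of the $M$ increments uniform. By Lemma 5.1, applied to the increments divided by $\varepsilon\sigma$, the last inequality has conditional probability at most $e^{O(K^{3/2})}/N$.

Multiply by (14), and sum over the $N$ blocks and over $K\ge K_0$. The sum is below $0.1$ for a large constant $K_0\ge8$, a power of two. Let $\mathcal E_j$ be the event that $(j,K_0)$ is not rough and $D(c_j)\ge D^*-C_1\sigma$. By (15), for a suitable constant $C_1$,

$$\Pr\Big(\bigcup_j\mathcal E_j\Big)\ge0.7. \tag{16}$$

*Step 4: moving the maximum to a cut with large waste.* In the window $(j,K_0)$ fix five consecutive regular blocks. Let $B_1^+,\dots,B_5^+$ and $B_1^-,\dots,B_5^-$ be their nodes on the two arcs, in clockwise order. The *first box* is the set of cuts with one edge inside $B_1^+\cup B_2^+$ and one inside $B_4^-\cup B_5^-$. The *second box* is obtained by exchanging $+$ and $-$.

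Each path of a demand between $B_3^+$ and $B_3^-$ contains all the cuts of one box. With probability $1-o(1)$, simultaneously for all $j$, such demands have total weight $\Omega(\sigma)$ in the first half of the sequence. Condition on such a first half and on its routing. For each $j$, all the cuts of one of the two boxes then have waste $\Omega(\sigma)$. Call this box *bad*; by symmetry let it be the first.

Let $c^\circ$ consist of the edge between $B_1^+$ and $B_2^+$ and the edge between $B_4^-$ and $B_5^-$. On $\mathcal E_j$ we have $D(c^\circ)\ge D^*-C_2\sigma$ for a constant $C_2$. Let $S$ be the side that follows the $+$ arc clockwise, and let $H=\lfloor C_2\sigma/w_0\rfloor+1$. Modify the second half of the sequence as follows.

- Choose at random $H$ demands between $B_2^+$ and $S$, and shift their end nodes in $B_2^+$ back by $b$ nodes, into $B_1^+$.
- Choose at random $H$ demands between $B_4^-$ and $S$, and shift their end nodes in $B_4^-$ forward by $b$ nodes, into $B_5^-$.

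The two groups have weights $H_1,H_2>C_2\sigma$. The crossing weight of $c^\circ$ grows by $H_1+H_2$. A cut outside the bad box is affected by at most one group, so it gains at most $\max(H_1,H_2)$. Thus, if $\mathcal E_j$ held before the modification, every maximum cut lies in the bad box after it.

Let $N_1,N_2,N_4,N_5$ be the numbers of second-half demands between $S$ and $B_1^+,B_2^+,B_4^-,B_5^-$. These four kinds of demand are equally likely. On $\mathcal E_j$ the four counts are within $O(\sigma)$ of their common mean, which is $\Theta(\sigma^2)$. The modification maps the law of the second half given these counts to its law given the counts $N_1+H,\,N_2-H,\,N_4-H,\,N_5+H$. The probability of the new counts, divided by that of the old ones, is

$$\frac{N_1!\,N_2!\,N_4!\,N_5!}{(N_1+H)!\,(N_2-H)!\,(N_4-H)!\,(N_5+H)!}\ge\big(1-O(1/\sigma)\big)^{2H}=\Omega(1).$$

So, given the first half and its routing, the probability that every maximum cut lies in the bad box of $j$ is at least a constant times the probability of $\mathcal E_j$. A cut belongs to the boxes of only $O(1)$ blocks. Summing over $j$, averaging over the first half and using (16), we find that a maximum cut lies in a bad box with probability $\Omega(1)$. □

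For even $n$ with $m^{1/3}\le n\le m^{O(1)}$, Corollary 3.3 and Theorem 5.2 show that the expected regret of OSONET on these instances is within a factor $O(\log^{2/3}m)$ of the best possible.

## 6 Some final remarks

For distributions far from bipartite, and in the worst case over pre-routed traffic and horizon, knowing the distribution is worth only logarithmic factors. The same is true of the freedom to split demands: the proofs of the lower bounds use only the waste, and they apply to fractional routings when regret is measured against $L$.

The logarithmic gaps in Theorem 4.1 and in the cube root law remain open. So does a formula for the regret with a prescribed pre-routed traffic and horizon, which may be smaller than $R(m)$; Section 5 treats only uniform traffic on an empty ring. Our algorithm uses the value of $m$. Its constants were chosen to simplify the proof, and we have not tested it computationally.
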